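# Recovery Guarantees for Convolutional Compressed Sensing Using Scalar Inequalities

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper gives a short, self-contained proof of the recovery theorem of Li, Gan and Ling for randomly subsampled convolution with a deterministic filter. For $K$-sparse signals of length $N$ in the time or frequency domain, $\mathcal O(K\log^4N)$ samples suffice for uniform recovery and $\mathcal O(K\log N)$ for non-uniform recovery. For the Frank-Zadoff-Chu (FZC) filter, the same holds in the discrete cosine transform (DCT) domain. The original proof rests on two substantial theorems about random matrices and on estimates of partial Gauss sums, none of which is assumed here. Uniform recovery follows from a telescoping sum of soft-thresholded approximations, and non-uniform recovery from one pass of a damped Kaczmarz iteration. The only outside tools are the inequalities of Markov, Hoeffding and Maclaurin.

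## I. Introduction

Compressed sensing (CS) seeks to reconstruct a length-$N$ signal $\mathbf x=\mathbf\Psi\mathbf f$ from $M\le N$ linear measurements

$$\mathbf y=\mathbf\Phi\mathbf x+\mathbf e=\mathbf\Theta\mathbf f+\mathbf e.\tag{1}$$

Here $\mathbf\Psi$ is unitary, $\mathbf f$ has at most $K$ non-zero entries, $\mathbf\Theta=\mathbf\Phi\mathbf\Psi$, and $\mathbf e$ is noise.

Li, Gan and Ling [1] proposed to realize $\mathbf\Phi$ by a fixed filter whose output is sampled at random positions. Their main theorem [1, Theorem 3] gives uniform and non-uniform recovery in the time and frequency domains whenever the filter has a flat spectrum and bounded coefficients. A companion result [1, Theorem 4] extends it to the DCT domain for the FZC filter.

Their proof of the main theorem takes a few lines, because it reduces the claim to the theorems of Rudelson and Vershynin [2] and of Candès and Plan [3]. Nearly all of the difficulty lies in those two results. In this paper we replace each of them by a direct argument of about a page. We also replace the case analysis behind the DCT bound by one summation by parts, which lowers the constant from $6\sqrt2$ to $4\sqrt2$.

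Section II recalls the notions of recovery and the known proofs. Section III states the theorem and compares our argument with them. Sections IV and V treat coherence and recovery, respectively, and Section VI concludes. The exponential sum calculations are in the appendices.

*Notation:* Vectors and matrices are set in bold and indexed from $0$. We write $j=\sqrt{-1}$, $^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm, and $\mu(\mathbf U)=\max_{p,q}|\mathbf U(p,q)|$. The Fourier matrix is $\mathbf F(p,q)=e^{-2\pi jpq/N}$. The vector $\mathbf h_S$ agrees with $\mathbf h$ on $S$ and vanishes elsewhere. Logarithms are natural, $N\ge2$, $1\le K\le N$, and $C$ is a sufficiently large absolute constant.

## II. Review of Recovery Guarantees

### A. Uniform and Non-Uniform Recovery

As in [1], noiseless data are decoded by

$$\min_{\mathbf g}\|\mathbf g\|_1\quad\text{s.t.}\quad\mathbf\Theta\mathbf g=\mathbf y,\tag{2}$$

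and noisy data by the LASSO

$$\min_{\mathbf g}\ \lambda\|\mathbf g\|_1+\tfrac12\|\mathbf y-\mathbf\Theta\mathbf g\|^2.\tag{3}$$

*Definition 1 (Recovery):* We say that $\mathbf\Theta$ *recovers $\mathbf f$ with noise gain $G$* if both of the following hold.

- When $\mathbf e=\mathbf 0$, the unique solution of (2) is $\mathbf f$.
- For every $\epsilon>0$ and every $\|\mathbf e\|\le\epsilon$, each solution $\hat{\mathbf f}$ of (3) with $\lambda=\epsilon/(10\sqrt K)$ satisfies $\|\hat{\mathbf f}-\mathbf f\|\le G\epsilon$.

A guarantee is *uniform* if one draw of $\mathbf\Theta$ serves all $K$-sparse vectors. It is *non-uniform* if $\mathbf f$ is arbitrary but fixed before the draw.

*Definition 2 (RIP):* The matrix $\mathbf\Theta$ has the $(K,\delta)$ restricted isometry property (RIP) if every $K$-sparse $\mathbf h$ satisfies

$$\big|\|\mathbf\Theta\mathbf h\|^2-\|\mathbf h\|^2\big|\le\delta\|\mathbf h\|^2.\tag{4}$$

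### B. Known Proofs for Subsampled Unitary Matrices

*1) Uniform recovery:* Rudelson and Vershynin [2] combined symmetrization, Dudley's inequality, two covering estimates and a deviation inequality for suprema. Shorter routes, still based on symmetrization, were given by Andersson and Strömberg [4] and by Dirksen [5]. Bourgain [6] and Haviv and Regev [7] applied union bounds directly, after sorting the rows into amplitude levels. Recently, Burstein, Iosevich and Krause [8] reached $\mathcal O(K\log(2K)\log(2eN/K))$ rows for matrices with unimodular entries, by counting the corrections made by an entropic descent. Several of these works obtain fewer logarithms than [1] requires.

*2) Non-uniform recovery:* Candès and Plan [3] construct a dual certificate by the golfing scheme of Gross [9]; see also [10, Ch. 12]. The rows are divided into batches of unequal sizes, with spare batches to replace those that fail. The analysis uses four estimates derived from the scalar, vector and matrix Bernstein inequalities.

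## III. Recovery With a Deterministic Filter

### A. Problem Formulation

Let $\sigma_0,\dots,\sigma_{N-1}$ have modulus one, and let $\mathbf\Sigma=\operatorname{diag}(\sigma)$. The sensing matrix of [1] is

$$\mathbf\Phi=\frac1{\sqrt M}\mathbf R_\Omega\mathbf A,\qquad\mathbf A=\frac1{\sqrt N}\mathbf F^*\mathbf\Sigma\mathbf F,\tag{5}$$

where $\mathbf R_\Omega$ keeps the coordinates in a uniformly random $M$-element set $\Omega\subseteq\{0,\dots,N-1\}$. The matrix $\mathbf A$ is circulant:

$$\mathbf A(p,k)=a_{p-k},\qquad a_l=\frac1{\sqrt N}\sum_{k=0}^{N-1}\sigma_ke^{2\pi jkl/N}.\tag{6}$$

For an integer $\gamma$ coprime to $N$, the FZC sequence is

$$\sigma_k=e^{-j\pi\gamma k(k+\rho)/N},\tag{7}$$

where $\rho=0$ for even $N$ and $\rho=1$ for odd $N$.

### B. Main Results

*Theorem 1:* Let $\mathbf\Phi$ be given by (5), and define $\nu$ in the following three cases.

- Time domain: $\mathbf\Psi=\mathbf I$ and $\nu=\mu(\mathbf A)$.
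- Frequency domain: $\mathbf\Psi=\mathbf F^*/\sqrt N$ and $\nu=1$.
- DCT domain: $\mathbf\Psi$ is the inverse Type-II DCT, $\sigma$ is the FZC sequence with $\gamma=1$, and $\nu=4\sqrt2$.

For $\beta\ge1$ and $0<\delta<1$, each statement below holds with probability at least $1-N^{-\beta}$.

(a) If $M\ge C\beta\delta^{-2}\nu^2K\log^4N$, then $\mathbf\Theta$ has the $(K,\delta)$ RIP and recovers all $K$-sparse $\mathbf f\in\mathbb C^N$ with noise gain $20$.

(b) If $M\ge C\beta\nu^2K\log N$ and $\mathbf f\in\mathbb C^N$ is any fixed $K$-sparse vector, then $\mathbf\Theta$ recovers $\mathbf f$ with noise gain $40\sqrt K$.

When $\mu(\mathbf A)=\mathcal O(1)$, this is [1, Theorem 3] together with its DCT extension. The dependence on $\delta$ and on the coherence is that of the general bounds quoted in [1, Section II].

No error rate under noise is specified in [1]. The gain of order $\sqrt K$ in (b) is the usual one for arbitrary bounded noise [10, Ch. 12]. We do not reprove the finer rates for Gaussian noise in [3].

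### C. Connections With Earlier Proofs

Table I lists what each part of the argument replaces.

TABLE I
INGREDIENTS OF THE EARLIER PROOFS AND OF THE PRESENT PROOF

| Task | Earlier proofs | This paper |
|---|---|---|
| RIP | Symmetrization and bounds on suprema [2], [4], [5], or amplitude levels [6]–[8] | Soft thresholding and one scalar tail bound |
| Dual certificate | Batches, spare batches, vector and scalar Bernstein [3] | One recursion and Markov's inequality |
| Error on the support | Matrix and vector Bernstein [3] | The same recursion |
| DCT coherence | Quoted Gauss sum bounds, cases by parity and range [1] | One summation by parts |

The closest predecessor of our uniform argument is [7], which also telescopes squared approximations over dyadic scales. The approximations come from Maurey's empirical method, as in [2]. We shrink them toward zero, so that every increment is dominated pointwise by a multiple of the signal. A self-normalized tail bound, of the kind studied by Bercu and Touati [11], then applies directly to each increment. No level sets, exceptional rows or second sample are needed. Proving (4) on a cone with bounded $l_1/l_2$ ratio is a known device; see [4].

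Our non-uniform argument keeps Gross's idea of correcting a residual with fresh samples [9]. Its update is a damped form of the randomized Kaczmarz step of Strohmer and Vershynin [12]. The point that appears to be new is the step size. It bounds the total energy of the corrections on every sample path, while the residual still becomes small after $\mathcal O(\nu^2K\log N)$ rows. No step has to be tested or discarded. The passage to distinct rows uses a standard coupling, in the spirit of [13].

The exponential sum estimate is classical. It is the Kusmin-Landau argument, as used in van der Corput's second derivative test [14, Ch. 2], written out with an explicit constant.

## IV. Coherence Analysis

Put $\mathbf U=\mathbf A\mathbf\Psi$. Since $\mathbf F\mathbf F^*=N\mathbf I$ and $\mathbf\Sigma$ is unitary, $\mathbf U^*\mathbf U=N\mathbf I$. We check that $\mu(\mathbf U)\le\nu$ in each case of Theorem 1.

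In the time domain this is the definition of $\nu$. In the frequency domain, as observed in [1], $\mathbf U=\mathbf F^*\mathbf\Sigma$ has unimodular entries. The next theorem covers the DCT domain.

*Theorem 2:* Every FZC sequence gives $\mu(\mathbf A)=1$. If $\gamma=1$ and $\mathbf\Psi$ is the inverse Type-II DCT, then $\mu(\mathbf A\mathbf\Psi)\le4\sqrt2$.

The proof is in Appendix B and uses only the chirp sum bound of Appendix A.

## V. Recovery Analysis

From now on we use only that

$$\mathbf\Theta=\mathbf R_\Omega\mathbf U/\sqrt M,\qquad\mathbf U^*\mathbf U=N\mathbf I,\qquad\mu(\mathbf U)\le\nu.$$

### A. Preliminaries

Besides Markov's inequality, we need two textbook facts.

- *Hoeffding's inequality* [13]: the average of $m$ independent variables in $[-B,B]$ differs from its mean by more than $d$ with probability at most $2e^{-md^2/(2B^2)}$.
- *Maclaurin's inequality* [15]: if $x_0,\dots,x_{N-1}\ge0$ and $\Omega$ is a uniform $M$-element set, then $\mathbb E\prod_{p\in\Omega}x_p\le(\frac1N\sum_px_p)^M$.

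We also use

$$e^{x-x^2}\le1+x\quad(x\ge-\tfrac12),\qquad e^{x-x^2}\le1+x+x^2\quad(x\in\mathbb R).\tag{8}$$

The first holds because $\log(1+x)-x+x^2$ vanishes at $0$ and has derivative $x(1+2x)/(1+x)$. For $x<-\frac12$, the second follows from $e^{-3/4}<\frac34\le1+x+x^2$.

Both parts of Theorem 1 will follow from one deterministic criterion. Write

$$D_{\mathbf f}(\mathbf h)=\|\mathbf f+\mathbf h\|_1-\|\mathbf f\|_1,\qquad\tau=10\sqrt K.$$

*Lemma 1 (Recovery criterion):* Suppose that $\alpha>0$ and

$$\alpha\|\mathbf h\|\le D_{\mathbf f}(\mathbf h)+\tau\|\mathbf\Theta\mathbf h\|\quad\text{for all }\mathbf h\in\mathbb C^N.\tag{9}$$

Then $\mathbf\Theta$ recovers $\mathbf f$ with noise gain $2\tau/\alpha$.

*Proof:* If $\mathbf e=\mathbf 0$ and $\mathbf f+\mathbf h$ solves (2), the right side of (9) is at most zero, so $\mathbf h=\mathbf 0$.

If $\mathbf f+\mathbf h$ solves (3) with $\lambda=\epsilon/\tau$, put $r=\|\mathbf e-\mathbf\Theta\mathbf h\|$. Comparison with the objective at $\mathbf f$ gives $D_{\mathbf f}(\mathbf h)\le\tau(\epsilon^2-r^2)/(2\epsilon)\le\tau(\epsilon-r)$. Since $\|\mathbf\Theta\mathbf h\|\le\epsilon+r$, the right side of (9) is at most $2\tau\epsilon$. ∎

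### B. Uniform Recovery

*Lemma 2:* If $M\ge C\beta\delta^{-2}\nu^2K\log^4N$, then with probability at least $1-N^{-\beta}$, (4) holds for all $\mathbf h$ with $\|\mathbf h\|_1\le3\sqrt K\|\mathbf h\|$.

*Proof:* In this proof, scalar operations and inequalities apply to vectors entrywise. For $\mathbf g\in\mathbb R^N$, let $P\mathbf g$ be the average of all its entries and $P_\Omega\mathbf g$ the average over $\Omega$. Set

$$\ell=\lceil\log(5N)\rceil,\qquad B=5\nu\sqrt K,\qquad d_i=2^{-i}B,\qquad\theta=B\ell\sqrt{6\beta/M}.$$

Normalize $\|\mathbf h\|=1$ and put $\mathbf z=\mathbf U\mathbf h$. Then $P|\mathbf z|^2=1$, and we must estimate $Q=P_\Omega|\mathbf z|^2=\|\mathbf\Theta\mathbf h\|^2$.

*1) Approximation from below.* The real and imaginary parts of $\mathbf h$ have total $l_1$ norm at most $3\sqrt{2K}<5\sqrt K$. Hence $\mathbf z$ is a convex combination of the $4N$ vectors $5\sqrt K\,\zeta\,\mathbf U(:,q)$, $\zeta\in\{\pm1,\pm j\}$, whose entries have modulus at most $B$.

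For $0\le i\le\ell$, average $4^{i+1}\ell$ independent draws from this combination. By Hoeffding's inequality, the probability that the real or imaginary part of some entry is in error by more than $d_i/\sqrt2$ is at most $4Ne^{-\ell}<1$. So some such average $\mathbf z_i$ satisfies $|\mathbf z_i-\mathbf z|\le d_i$. Define

$$\mathbf b_i=\max(|\mathbf z_i|-d_i,\,0)^2.$$

Then $\mathbf b_0=\mathbf 0$ and $|\mathbf z|-2d_i\le\sqrt{\mathbf b_i}\le|\mathbf z|$. Consequently,

$$0\le|\mathbf z|^2-\mathbf b_i\le4d_i|\mathbf z|,\qquad|\mathbf b_i-\mathbf b_{i-1}|\le8d_i|\mathbf z|.\tag{10}$$

The increment $\mathbf b_i-\mathbf b_{i-1}$ is determined by $5\cdot4^i\ell$ choices among $4N$ vectors. It therefore belongs to a set $\mathcal G_i$ of size at most $\exp(5\cdot4^i\ell^2)$ that depends on neither $\mathbf h$ nor $\Omega$.

*2) Union bound.* For fixed $\mathbf g\in\mathbb R^N$, Maclaurin's inequality and (8) give

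$$\mathbb E\,e^{MP_\Omega(\mathbf g-\mathbf g^2)}\le\big(Pe^{\mathbf g-\mathbf g^2}\big)^M\le e^{MP(\mathbf g+\mathbf g^2)}.$$

By Markov's inequality, except with probability $e^{-u}$,

$$(P_\Omega-P)\mathbf g\le(P_\Omega+P)\mathbf g^2+u/M.$$

Apply this to $\pm\theta d_i^{-2}\mathbf g$ with $u=6\beta4^i\ell^2$, for all $\mathbf g\in\mathcal G_i$ and $1\le i\le\ell$. The total failure probability is at most $2\ell e^{-4\beta\ell^2}\le N^{-\beta}$. Outside this event, since $u/M=\theta^2d_i^{-2}$, all these vectors satisfy

$$|(P_\Omega-P)\mathbf g|\le\theta d_i^{-2}(P_\Omega+P)\mathbf g^2+\theta.\tag{11}$$

*3) Summation.* Apply $P_\Omega-P$ to

$$|\mathbf z|^2=\sum_{i=1}^{\ell}(\mathbf b_i-\mathbf b_{i-1})+(|\mathbf z|^2-\mathbf b_\ell).$$

By (10) and (11), each increment contributes at most $65\theta(Q+1)$ in absolute value. Since $4^\ell\ge N\ge M$, we have $d_\ell\le\theta$. The last term thus lies between $0$ and $2\theta(1+|\mathbf z|^2)$, and contributes at most $4\theta(Q+1)$. Hence

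$$|Q-1|\le69\,\ell\theta\,(Q+1).$$

The hypothesis on $M$ makes $69\ell\theta\le\delta/3$. Using $Q+1\le|Q-1|+2$, we obtain $|Q-1|\le\delta$. ∎

*Proof of Theorem 1(a):* Apply Lemma 2 with $\delta/2$. The RIP follows because $K$-sparse vectors satisfy $\|\mathbf h\|_1\le\sqrt K\|\mathbf h\|$.

Let $\mathbf f$ be $K$-sparse with support $S$. For every $\mathbf h$,

$$D_{\mathbf f}(\mathbf h)\ge\|\mathbf h\|_1-2\|\mathbf h_S\|_1\ge\|\mathbf h\|_1-2\sqrt K\|\mathbf h\|.$$

Either $\|\mathbf h\|_1>3\sqrt K\|\mathbf h\|$, or Lemma 2 gives $\tau\|\mathbf\Theta\mathbf h\|\ge5\sqrt K\|\mathbf h\|$. In both cases (9) holds with $\alpha=\sqrt K$, and Lemma 1 applies. ∎

### C. Non-Uniform Recovery

Fix a set $S$ of $K$ indices, and write

$$\kappa=\nu^2K,\qquad[\mathbf h]=\|\mathbf h_S\|+\|\mathbf h_{S^c}\|_1.$$

*Lemma 3:* Let $\mathbf s$ be a fixed vector supported on $S$, with $\|\mathbf s\|\le1$. With probability at least $1-8Ne^{-M/(1728\kappa)}$,

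$$|\mathbf s^*\mathbf h|\le5\|\mathbf\Theta\mathbf h\|+\frac{[\mathbf h]}{4\sqrt K}\quad\text{for all }\mathbf h\in\mathbb C^N.\tag{12}$$

*Proof:* We first work with independent, uniformly chosen rows $\mathbf u_1^*,\dots,\mathbf u_M^*$ of $\mathbf U$. They satisfy $\mathbb E\,\mathbf u_t\mathbf u_t^*=\mathbf I$ and $\|(\mathbf u_t)_S\|^2\le\kappa$. Put $L=M/(6\kappa)$. Starting from $\mathbf w_0=\mathbf s$, and writing $r_t=\|\mathbf w_t\|$, define

$$\eta_t=\frac1{\kappa(1+Lr_{t-1})},\qquad c_t=\eta_t\,\mathbf u_t^*\mathbf w_{t-1},\qquad\mathbf w_t=\mathbf w_{t-1}-c_t(\mathbf u_t)_S.$$

With $\mathbf v=\sum_tc_t\mathbf u_t$, we have

$$\mathbf s=\mathbf v+\mathbf w_M-\mathbf v_{S^c}.\tag{13}$$

We estimate the three terms in turn.

*1) The coefficients of $\mathbf v$.* Expanding $\|\mathbf w_t\|^2$ and using $\kappa\le1/\eta_t$ gives

$$|c_t|^2/\eta_t\le r_{t-1}^2-r_t^2\le2r_{t-1}(r_{t-1}-r_t).\tag{14}$$

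In particular, $r_t$ is non-increasing. Since $\eta_tr_{t-1}\le1/(\kappa L)$, telescoping shows that on every sample path

$$\sum_t|c_t|^2\le\frac2{\kappa L}=\frac{12}M,\qquad\text{and also}\qquad|c_t|\le\eta_t\sqrt\kappa\,r_{t-1}\le\frac1{L\sqrt\kappa}.\tag{15}$$

*2) The residual.* Let $V(r)=re^{Lr}$. If $r_{t-1}>0$, the variable $X_t=|\mathbf u_t^*\mathbf w_{t-1}|^2/(\kappa r_{t-1}^2)$ lies in $[0,1]$ and has mean $1/\kappa$ given the earlier rows. By $x\le e^{x-1}$ and (14),

$$\frac{V(r_t)}{V(r_{t-1})}\le\exp\Big(-\frac{(1+Lr_{t-1})(r_{t-1}-r_t)}{r_{t-1}}\Big)\le e^{-X_t/2}\le1-\frac{X_t}3.$$

A zero residual stays zero. Therefore

$$\mathbb E\,r_M\le\mathbb E\,V(r_M)\le e^{L-M/(3\kappa)}=e^{-L},$$

and $r_M\le1/(4\sqrt K)$ except with probability $4\sqrt Ke^{-L}$.

*3) The entries outside $S$.* Fix $q\notin S$ and $\zeta\in\{\pm1,\pm j\}$, and put

$$x_t=\frac{L\sqrt K}{24}\operatorname{Re}\big(\zeta c_t\mathbf u_t(q)\big).$$

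Given the earlier rows, $c_t\mathbf u_t$ has mean $\eta_t\mathbf w_{t-1}$, which vanishes at $q$. By (15), $|x_t|\le1/24$ and $\sum_tx_t^2\le L/288$. Thus $\prod_t(1+x_t)$ is positive and has mean one.

If $\operatorname{Re}(\zeta\mathbf v(q))\ge1/(6\sqrt K)$, then $\sum_tx_t\ge L/144$, and by (8) the product is at least $e^{L/288}$. This has probability at most $e^{-L/288}$. Taking all $q$ and $\zeta$, we get

$$\|\mathbf v_{S^c}\|_\infty\le\frac{\sqrt2}{6\sqrt K}<\frac1{4\sqrt K}$$

except with probability $4(N-K)e^{-L/288}$.

Let $\mathcal E$ be the event that the conclusions of steps 2 and 3 both hold. Then $\Pr(\mathcal E^c)\le4Ne^{-L/288}$. On $\mathcal E$, (13), (15) and the Cauchy-Schwarz inequality give, for all $\mathbf h$,

$$|\mathbf s^*\mathbf h|\le\sqrt{12Z(\mathbf h)}+\frac{[\mathbf h]}{4\sqrt K},\qquad Z(\mathbf h)=\frac1M\sum_t|\mathbf u_t^*\mathbf h|^2.\tag{16}$$

*4) Distinct rows.* Choose $\Omega$ uniformly among the $M$-element sets containing all the drawn row indices. The joint law is invariant under permutations of $\{0,\dots,N-1\}$. Hence $\Omega$ is uniform and, given $\Omega$, each drawn index is uniform on $\Omega$. In particular, $\mathbb E(Z(\mathbf h)\mid\Omega)=\|\mathbf\Theta\mathbf h\|^2$.

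By Markov's inequality, $\Pr(\mathcal E\mid\Omega)\ge\frac12$ except with probability $2\Pr(\mathcal E^c)$. For any such $\Omega$ and any $\mathbf h$, some outcome in $\mathcal E$ has $Z(\mathbf h)\le2\|\mathbf\Theta\mathbf h\|^2$. Inserting that outcome into (16) proves (12), since $\sqrt{24}<5$. ∎

*Proof of Theorem 1(b):* Choose $S$ to contain the support of $\mathbf f$. Apply Lemma 3 to the $K$ coordinate vectors of $S$ and to $\operatorname{sgn}(\mathbf f)/\sqrt K$, where $\operatorname{sgn}(z)=z/|z|$ and $\operatorname{sgn}(0)=0$. The total failure probability is at most $8N(K+1)e^{-M/(1728\kappa)}\le N^{-\beta}$.

Given $\mathbf h$, put $H=5\sqrt K\|\mathbf\Theta\mathbf h\|+[\mathbf h]/4$. The coordinate vectors give

$$\|\mathbf h_S\|\le\sqrt K\max_{q\in S}|\mathbf h(q)|\le H.$$

The sign vector gives

$$D_{\mathbf f}(\mathbf h)\ge\|\mathbf h_{S^c}\|_1+\operatorname{Re}\big(\operatorname{sgn}(\mathbf f)^*\mathbf h\big)\ge\|\mathbf h_{S^c}\|_1-H.$$

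Together these yield

$$[\mathbf h]\le D_{\mathbf f}(\mathbf h)+2H=D_{\mathbf f}(\mathbf h)+\tau\|\mathbf\Theta\mathbf h\|+\tfrac12[\mathbf h].$$

As $\|\mathbf h\|\le[\mathbf h]$, (9) holds with $\alpha=\frac12$, and Lemma 1 completes the proof. ∎

*Remark 1 (Approximately sparse signals):* Let $\mathbf f$ be arbitrary and let $\mathbf f'$ be a best $K$-term approximation of it. Then $D_{\mathbf f'}\le D_{\mathbf f}+2\|\mathbf f-\mathbf f'\|_1$. Using (9) for $\mathbf f'$ in the proof of Lemma 1 adds only $2\|\mathbf f-\mathbf f'\|_1/\alpha$ to the error bounds, where $\alpha=\sqrt K$ in (a) and $\alpha=\frac12$ in (b).

## VI. Conclusions

We have proved the uniform and non-uniform guarantees of [1] from scalar inequalities, for complex signals and exactly $M$ distinct samples. Soft thresholding lets one tail bound handle every scale of the RIP argument. A residual-dependent step size lets one recursion replace both the batches of the golfing scheme and matrix concentration. The numerical constants have not been optimized.

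## Appendix A
## Chirp Sums

*Lemma 4:* Let $\phi(x)=e^{j\pi x^2/N}$. For every real $c$ and every $1\le n\le N$,

$$\Big|\sum_{k=0}^{n-1}\phi(k+c)\Big|\le4\sqrt N.$$

*Proof:* The bound is trivial for $N\le16$, so let $N>16$. At most $2\sqrt N+1$ of the points $x=k+c$ lie within distance $\sqrt N$ of $N\mathbb Z$. Bound each of their terms by $1$. At the remaining points, $|\sin(\pi x/N)|\ge2/\sqrt N$ and

$$\phi(x)=e^{-j\pi/(4N)}\,\frac{\phi(x+\frac12)-\phi(x-\frac12)}{2j\sin(\pi x/N)}.$$

The points meet at most three of the intervals $[iN/2,(i+1)N/2)$, $i\in\mathbb Z$. Within each, the remaining points are consecutive and the sine has constant sign. The weights $1/|2\sin(\pi x/N)|$ are monotone there and at most $\sqrt N/4$.

Summation by parts bounds the sum over such an interval by the two end weights plus the total variation of the weights. This equals twice the largest weight, so it is at most $\sqrt N/2$. The whole sum is therefore at most $2\sqrt N+1+\frac32\sqrt N\le4\sqrt N$. ∎

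## Appendix B
## Proof of Theorem 2

*Proof:* Since $N+\rho$ is even, (7) defines an $N$-periodic sequence on $\mathbb Z$. It satisfies $\sigma_{k-l}=\sigma_k\sigma_{-l}e^{2\pi j\gamma kl/N}$. Summing over $k$ and using (6) gives $a_0=\sigma_{-l}\,a_{\gamma l}$.

As $\gamma$ is coprime to $N$, all the $a_l$ have the same modulus. By Parseval's identity this modulus is $1$, so $\mu(\mathbf A)=1$. For $\gamma=1$ we obtain

$$a_l=a_0\,e^{j\pi l(l-\rho)/N}\qquad(l\in\mathbb Z).$$

The inverse DCT has entries $\mathbf\Psi(k,q)=\omega_q\cos\big(\pi(k+\frac12)q/N\big)$, with $0<\omega_q\le\sqrt{2/N}$. Write the cosine as the average of two exponentials and complete the square in $k$. Lemma 4 then gives

$$|(\mathbf A\mathbf\Psi)(p,q)|\le\sqrt{\frac2N}\,\max_{\pm}\Big|\sum_{k=0}^{N-1}\phi\Big(k-p+\frac{\rho\pm q}2\Big)\Big|\le4\sqrt2.$$

∎
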